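\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Joint distribution of all eigenvalues of several entrywise mappings of an edge-weighted graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral tests for community structure in a weighted graph may use the eigenvalues of the weight matrix together with those of its entrywise exponential or square. We determine the joint null distribution of all these eigenvalues, up to a vanishing error in total variation. For any fixed number of smooth, affinely independent mappings, the standardized spectra are distributed as independent GOE spectra, reweighted by an explicit function of their Chebyshev traces. This holds even when each matrix is a deterministic function of the others. The joint law is therefore contiguous to that of independent GOE spectra, uncorrelated mappings have asymptotically independent spectra, and the extreme eigenvalues of different mappings are always asymptotically independent.
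\end{abstract}

\section{Introduction}
Before clustering the nodes of a network, one wants to know whether it has any community structure. Eigenvalue tests answer this without computing a clustering, by comparing the spectrum with that of a random matrix \cite{BS}. When the edges carry real weights, there is more than one spectrum to look at, since any function can be applied to the weights first. The choice matters. A suitable entrywise mapping reveals signals that principal component analysis misses \cite{PWBM,CL}, and it can turn a difference in variance into a difference in mean.

Tokuda \cite{Tok} proposed to use two spectra at once, those of the weight matrix and of its entrywise exponential. His test combines four extreme eigenvalues by the Bonferroni correction, which requires only their marginal laws. To know what this correction costs, or to calibrate any other statistic of the two spectra, one needs their joint law. It is not even clear that this law should be spread out, because the second matrix is a function of the first.

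Three lines of earlier work bear on the question. The first concerns traces of polynomials. They are asymptotically Gaussian, with a covariance that is diagonal in the Chebyshev basis \cite{Joh,BY}, also for correlated matrices \cite{Bor}. The second concerns a bounded number of eigenvalues at the scale of their spacing. Such statistics are universal for one matrix \cite{EPRSY,TV}, and they decouple for certain dependent pairs, such as different deformations or different minors of one Wigner matrix \cite{CESq,BCEHK}. The third concerns the whole spectrum. Chen and Li \cite{ChL} showed that, after a fixed amount of Gaussian noise is added, a vanishing low-degree advantage forces two spectral laws to be close in total variation. The usual way to remove added noise in total variation is to reverse the heat flow \cite{EPRSY}, which needs a smooth density for the entries. Here the vector of mapped weights on an edge lies on a \emph{curve}. It has no density and no absolutely continuous part.

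In the present paper, we show that the spectra nevertheless behave as if independent Gaussian noise had been added to each matrix. From this we obtain their joint law in total variation: all dependence between them is carried by traces of low degree. We know of no earlier result of this kind for dependent matrices. Below, we first state the theorem and the three propositions on which it rests. We then apply it to the exponential and the square mapping. Proofs are in the Appendix.

\section{Method}
\subsection{Setting}\label{setting}
Let $W$ be a symmetric $n\times n$ weight matrix with zero diagonal. Under the null hypothesis of no community structure, the weights $w_{ij}$, $i<j$, are independent and identically distributed. We may write each of them as a fixed function of a standard normal variable $\xi_{ij}$. Applying $p$ entrywise mappings, each standardized by its population mean and variance, gives matrices
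\[
X^\alpha_{ij}=f_\alpha(\xi_{ij})\quad(i\ne j),\qquad X^\alpha_{ii}=0,\qquad \alpha=1,\dots,p,
\]
with $\E f_\alpha=0$ and $\E f_\alpha^2=1$. Put
\[
\Sigma_{\alpha\beta}=\E f_\alpha f_\beta,\qquad \kappa_\alpha=\E f_\alpha^4-3 .
\]
Call a function \emph{moderate} if it is $O(e^{\varepsilon x^2})$ for every $\varepsilon>0$. We assume the following.
\begin{itemize}
\item[(A)] Each $f_\alpha$ is $C^2$, the functions $f_\alpha,f_\alpha',f_\alpha''$ are moderate, and $\Sigma$ is invertible.
\end{itemize}
The last condition says that no mapping is an affine combination of the others. Assumption (A) covers, for example, the mappings $w,w^2,\dots,w^p$ of normal, uniform, exponential or log-normal weights. It also covers $w,e^{t_0w}$ with $t_0\neq0$ for normal or uniform weights.

The \emph{standardized spectrum} of a matrix is its vector of ordered eigenvalues, shifted and scaled to have mean zero and mean square one. Let $P_n$ be the joint law of the standardized spectra of $X^1,\dots,X^p$.

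We give the symmetric matrices the inner product $\ip AB=\Tr AB$. If $Z$ is a standard Gaussian vector in this space, then $\sqrt{2/n}\,Z$ is a GOE matrix. Let $Q_n$ be the joint law of the standardized spectra of $p$ \emph{independent} GOE matrices. For a signed measure, $\|\cdot\|$ is the total variation norm.

\subsection{Statistical test}
Let $T_k(2\cos\theta)=2\cos k\theta$, and define the Chebyshev traces of $\lambda\in\R^n$ by
\[
Y_k(\lambda)=\sum_{i=1}^nT_k(\lambda_i)-\I(k\text{ even}).
\]
For $p$ spectra, $Y_k$ is a vector in $\R^p$. Let $\Gamma$ be the law of independent vectors
\[
y_k\sim N\bigl(\mu_k,\;2k\,\Sigma^{\circ k}\bigr),\qquad \mu_k=\kappa\,\I(k=4),\qquad k\ge3,
\]
where $\Sigma^{\circ k}$ is the entrywise power. Let $\Gamma_0$ be the case $\Sigma=I$, $\kappa=0$. The likelihood ratio of $\Gamma$ to $\Gamma_0$ on the coordinates $k\le L$ is
\[
\Lambda_L(y)=\prod_{k=3}^L\det(\Sigma^{\circ k})^{-1/2}
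\exp\Bigl\{\frac{|y_k|^2-(y_k-\mu_k)^T(\Sigma^{\circ k})^{-1}(y_k-\mu_k)}{4k}\Bigr\}.
\]
Each $\Sigma^{\circ k}$ is positive definite, and $\Sigma^{\circ k}\to I$ geometrically. By Kakutani's theorem, $\Gamma$ and $\Gamma_0$ are equivalent, and $\Lambda_L\to d\Gamma/d\Gamma_0$ in $L^1(\Gamma_0)$.

The following theorem gives the null distribution of every statistic of the $p$ standardized spectra (proofs of the theorem and its corollaries in Appendix~\ref{apmain}).

\begin{theorem}\label{main}
Under (A),
\[
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \bigl\|P_n-\min\{\Lambda_L(Y),L\}\,Q_n\bigr\|=0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume (A).
\begin{itemize}
\item[(i)] $P_n$ and $Q_n$ are mutually contiguous.
\item[(ii)] If $P'_n$ and $\Gamma'$ belong to another model satisfying (A), then $\|P_n-P_n'\|\to\|\Gamma-\Gamma'\|$. The limit is zero if and only if the two models have the same $\Sigma$ and $\kappa$.
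\item[(iii)] Let $P_n^\alpha$ and $\Gamma^\alpha$ be the marginals for the $\alpha$th mapping. Then $\|P_n-\bigotimes_\alpha P_n^\alpha\|\to\|\Gamma-\bigotimes_\alpha\Gamma^\alpha\|$. In particular, the spectra are asymptotically independent in total variation if and only if $\Sigma=I$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{edge}
Assume (A). Let $\epsilon^\alpha=n^{2/3}(\lambda_{\max}-2,\,-\lambda_{\min}-2)$ for the $\alpha$th standardized spectrum, and let $\epsilon^{\rm GOE}$ be the same pair for a GOE matrix. For bounded continuous $\chi_1,\dots,\chi_p$,
\[
\E\prod_\alpha\chi_\alpha(\epsilon^\alpha)-\prod_\alpha\E\chi_\alpha(\epsilon^{\rm GOE})\to0 .
\]
This remains true if the mapped weights are centered by their empirical means.
\end{corollary}

The proof has three parts. The first, and the main one, shows that independent noise can be added at no cost. For small $s\ge0$, put
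\begin{equation}\label{flow}
\Sigma_s=(1+s)\Sigma-sI,\qquad A_s=(\Sigma_s\Sigma^{-1})^{1/2}X,\qquad X_s^\alpha=A_s^\alpha+\sqrt{2s}\,Z^\alpha .
\end{equation}
Here $p\times p$ matrices act on the index $\alpha$, and $Z^1,\dots,Z^p$ are independent copies of $Z$. The tuples $A_s$ satisfy (A) with common constants. Let $P_{n,s}$ be the joint law of the standardized spectra of $X_s$.

\begin{proposition}[proof in Appendices~\ref{apest} and \ref{apnoise}]\label{noise}
If $t=n^{-c}$ for a fixed $c\in(0,1)$, then $\|P_{n,t}-P_n\|\to0$.
\end{proposition}

For $p\ge2$, the off-diagonal entries of $X_t$ and of $X$ have mutually singular laws, so the proposition is a statement about spectra only. Gaussian integration by parts shows that each doubling of $s$ costs at most $n^{o(1)}$, which just fails to be enough. We gain a power of $n$ by integrating by parts a second time. We do so along vector fields that move the eigenvalues, or rotate the eigenvectors, of one matrix while barely affecting the other spectra.

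The second part shows that the noise erases everything except traces. Let $\rho(x)=\sqrt{(4-x^2)_+}/(2\pi)$ be the semicircle density and $\bar\lambda_i$ its $i/n$ quantile. Call an ordered vector $a\in\R^n$ \emph{regular} if $\max_i|a_i-\bar\lambda_i|\le n^{-3/5}$. Let $\nu_a$ be the law of the spectrum of $\diag(a)+\sqrt{2t/n}\,Z$.

\begin{proposition}[proof in Appendix~\ref{apward}]\label{ward}
Fix $c_*\in(0,1/10]$ and let $L=\lfloor n^{c_*}\rfloor$. There is a constant $C=C(c_*)$ with the following property. If $0<t\le1$, and $a,b$ are regular with $|Y_k(a)-Y_k(b)|\le L^{-3}$ for $1\le k\le L$, then $\|\nu_a-\nu_b\|\le Ct^{-C}/L$.
\end{proposition}

The third part is a quantitative form of the central limit theorem for traces.

\begin{proposition}[proof in Appendix~\ref{apclt}]\label{clt}
Let $c_*>0$ be sufficiently small and $L=\lfloor n^{c_*}\rfloor$. Let $Y_k\in\R^p$ be the Chebyshev traces of the matrices $X^\alpha/\sqrt n$. Let $y\sim\Gamma$, and let $Y_2^*$ be a copy of $Y_2$ independent of $y$. Then $(Y_2,Y_3,\dots,Y_L)$ and $(Y_2^*,y_3,\dots,y_L)$ can be coupled so that all coordinates differ by at most $L^{-4}$ with probability $1-o(1)$. This is uniform over models satisfying (A) with common constants. The same holds for independent GOE matrices, with $\Gamma_0$ in place of $\Gamma$.
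\end{proposition}

\section{Application to the exponential and square mappings}
\begin{exmp}
Let the weights be standard normal, with mappings $w$ and $e^{t_0w}$. Then $\Sigma_{12}=t_0/(e^{t_0^2}-1)^{1/2}$, which is about $0.94$ at the default value $t_0=1/2$ of \cite{Tok}. Despite this correlation, no test can distinguish with vanishing error whether the two standardized spectra come from one graph or from two independent graphs.
\end{exmp}

This follows from Corollary~\ref{cor}(iii), because the two limiting Gaussian laws are equivalent.

Corollary~\ref{edge} also gives the size of Tokuda's test at nominal level $\alpha_0$. Let $\pi_n$ be the probability that at least one extreme eigenvalue of a GOE matrix passes its Tracy--Widom critical value \cite{TW} at level $\alpha_0/4$. The size is then
\[
1-(1-\pi_n)^2+o(1),
\]
for every $t_0$ and every weight distribution satisfying (A). That test standardizes the weights empirically before exponentiating. This changes $t_0$, and hence the normalized matrix in operator norm, by $O(n^{-1+\varepsilon})$ with high probability, which is negligible at the scale $n^{-2/3}$. Since $\pi_n\le\alpha_0/2+o(1)$, the Bonferroni correction across the two matrices gives up at most $\alpha_0^2/4$ in asymptotic size.

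\begin{exmp}
Let the weights be standard normal, with mappings $w$ and $w^2$, the alternative mentioned in \cite{Tok}. Then $\Sigma=I$. The standardized spectrum of $W$ and that of its centered entrywise square are asymptotically independent in total variation.
\end{exmp}

In this case, any two exact $p$-values computed from the two standardized spectra may asymptotically be combined as independent ones.

\section{Discussion}
Under the null hypothesis, the spectra of several mappings of one graph depend on each other, and on the weight distribution, only through $\Sigma$ and $\kappa$. These parameters are in turn visible only through Chebyshev traces. Thus any test based on the standardized spectra can be calibrated by reweighting independent GOE samples.

The result has limits. Some continuity of the weights is necessary, since weights with finitely many values produce finitely many spectra, but we do not claim that (A) is the weakest condition. Theorem~\ref{main} centers the weights by their population mean; empirical centering is covered only for extreme eigenvalues. Finally, we have treated only the null hypothesis. The joint law under weak community structure, which would give the best power attainable from several spectra, is left open.

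\newpage
\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{Estimates for the proof of Proposition~\ref{noise}}\label{apest}
Let $A=(A^\alpha)$ be a tuple as in Section~\ref{setting} satisfying (A). Put $H^\alpha=A^\alpha/\sqrt n$ and $G^\alpha(z)=(H^\alpha-z)^{-1}$, with $z=E+i\eta$. Let $\lambda_a^\alpha,u_a^\alpha$ be the eigenvalues and eigenvectors of $H^\alpha$. We omit the superscript when it is clear.

We use two orthonormal bases of the symmetric matrices. The standard basis $E_e$ is indexed by positions $e=\{i,j\}$. The eigenbasis consists of $U_{aa}=u_au_a^T$ and $U_{ab}=(u_au_b^T+u_bu_a^T)/\sqrt2$. Indices $i,j,k,l$ refer to standard coordinates, and $a,b,c,d$ to eigenvectors. For a matrix or tensor, $\|\cdot\|_1$ is the sum of the absolute values of its entries in the eigenbases.

We write $B\prec B'$ if $\Pr(|B|>n^\varepsilon B')\le n^{-D}$ for all $\varepsilon,D>0$ and large $n$. All our quantities have polynomially bounded second moments, so such bounds pass to expectations.

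Let $m(z)=\int(x-z)^{-1}\rho(x)\,dx$ and $\Psi=(n\eta)^{-1/2}$. We use the local semicircle law \cite[Theorem~1.13 and Corollaries~1.10, 1.11, 1.14]{AEK}. Let $H$ be symmetric with independent centered entries, off-diagonal variances $1/n$, and bounded moments of $\sqrt nH_{ij}$. Its diagonal may be zero or that of the GOE. For deterministic unit vectors $u,v$, bounded $E$ and $n^{-1+\varepsilon}\le\eta\le1$,
\begin{equation}\label{local}
\begin{gathered}
u^TG(z)v-m(z)\,u^Tv\prec\Psi,\qquad v^Tu_a\prec n^{-1/2},\\
\sup_E\Bigl|\#\{a:\lambda_a\le E\}-n\int_{-\infty}^E\rho\Bigr|\prec1,\qquad \lambda_a-\bar\lambda_a\prec n^{-2/3}.
\end{gathered}
\end{equation}
It follows that $G_{ij}\prec1$ and $\Tr G-nm\prec1/\eta$ for all $\eta\ge1/n$. We also use the standard bound \cite{BK} that, for rows $h,h'$ of $H$ and an independent matrix $Q$, the form $h^TQh'$ differs from its conditional mean by $O_\prec(\|Q\|_\HS/n)$.

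Call a function of $(H^\alpha)$ \emph{tame} if it is an integral, against a measure of bounded mass, of products of boundedly many standard entries of the $H^\alpha$ and of the $G^\alpha(z)$ with $|\eta|\ge1/n$. By the resolvent identity, each partial derivative of a tame function is $O_\prec(1)$. This holds uniformly when boundedly many entries are replaced by numbers of size at most $n^{-1/4}$. It also holds after the signs of any fixed set of entries are reversed. Call a function \emph{even} if it is invariant under $(H^\alpha)\mapsto(DH^\alpha D)$ for every diagonal sign matrix $D$.

The next lemma uses parity in the spirit of the unmatched indices of \cite{SX}.

\begin{lemma}\label{parity}
Let $c_1,\dots,c_r$ be moderate and centered. For off-diagonal positions $\mathbf e=(e_1,\dots,e_r)$, let $\Phi_{\mathbf e}$ be tame and even. Then
\[
\Bigl|\E\sum_{\mathbf e}c_1(\xi_{e_1})\cdots c_r(\xi_{e_r})\Phi_{\mathbf e}\Bigr|\prec n^r(\vartheta+n^{-1/4}).
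\]
Here $\vartheta\prec1$ is the maximum of $\E|\partial\Phi_{\mathbf e}|$ over those $\mathbf e$ whose positions are pairwise equal or disjoint, and over derivatives $\partial$ of order at most two in each of these positions.

The bound $O_\prec(n^r)$ holds without evenness if the $\Phi_{\mathbf e}$ depend only on $H^\alpha$ and $\E c_jf_\alpha=0$ for all $j$.
\end{lemma}

\begin{proof}
Fix $\mathbf e$. Let $V$ be its set of endpoints, and let $k_v$ be the number of the $e_j$ that contain $v$, so that $\sum_vk_v=2r$. Expand $\Phi_{\mathbf e}$ by Taylor's formula in the entries with both indices in $V$, to an order at which the remainder is negligible.

A monomial defines a multigraph on $V$, with degrees $d_v$. Its coefficient $\Phi'$ is independent of these entries. The expectation of the monomial times $\prod c_j$ is $O(\prod_vn^{-d_v/4})$. It vanishes if a position occurring once in $\mathbf e$ is absent from the monomial. It also vanishes if a position not in $\mathbf e$ occurs exactly once in the monomial.

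By evenness, reversing the signs in row $v$ multiplies $\Phi'$ by $(-1)^{d_v}$. Reverse the entries $(v,j)$, $j\notin V$, one at a time. An entry vector and its negative have the same first two moments, so each step is a Taylor remainder of order $n^{-3/2}$. The whole row therefore costs $n^{-1/2}$. Different $v$ involve disjoint sets of entries, so we can take these differences in all rows of odd degree together. This gives $|\E\Phi'|\prec\prod_{d_v\text{ odd}}n^{-1/2}$.

After summing over its label, the vertex $v$ thus contributes $n^{1-d_v/4-\I(d_v\text{ odd})/2}$. If $k_v=1$, then $d_v\ge1$. So the contribution is at most $n^{k_v/2}$, and it is smaller by a factor $n^{-1/4}$ unless $(k_v,d_v)$ is $(1,2)$ or $(2,0)$. If all vertices are of these two kinds, then the positions are equal or disjoint, each single position is differentiated twice, and nothing else is differentiated. Restoring the entries inside $V$ changes $\Phi'$ by $O_\prec(n^{-1/2})$. This proves the first claim.

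In the second case, $k_v=1$ forces $d_v\ge2$, so parity is not needed.
\end{proof}

Applying the lemma to powers of the sum shows that the sum itself is $O_\prec(n^r)$.

A \emph{multiplier} is an operator $(CB)_{ij}=c_{ij}B_{ij}$, where $c_{ij}=c(\xi_{ij})$ for $i\neq j$ with $c$ moderate and centered, and $c_{ii}=c_0$ is a constant. As in \cite{CESe}, we bound expressions in eigenvectors by positive expressions in resolvents.

\begin{lemma}\label{mult}
Let $C,C'$ be multipliers and $\alpha,\beta,\gamma\in\{1,\dots,p\}$.
\begin{itemize}
\item[(i)] $\ip{U^\alpha_{ab}}{CU^\beta_{cd}}\prec1/n$ for all $a,b,c,d$.
\item[(ii)] Let $B_{ij}=\phi(\xi_{ij})$ and $B_{ii}=0$, with $\phi$ moderate. For eigenvectors of $H^\alpha$,
\[
u_a^TBu_b=\E[\phi f_\alpha]\sqrt n\,\lambda_a\delta_{ab}+O_\prec(1).
\]
\item[(iii)] For $z$ as in (\ref{local}),
\[
\ip{G^\alpha(z)}{CU^\beta_{dd}}=c_0m-\E[cf_\alpha f_\beta]\,m^2\lambda_d^\beta+r_d(z),\qquad \E\sum_d|r_d(z)|^2\prec n(\Psi^2+n^{-1/4}).
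\]
\item[(iv)] Let $\eta=n^{-11/12}$ and $KB=\frac{2\eta}{\pi}\int_\R\im G^\alpha\,B\,\im G^\alpha\,dE$. Then
\[
\ip{C'U^\gamma_{aa}}{KCU^\beta_{dd}}=n^{-1}q(\lambda^\gamma_a,\lambda^\beta_d)+R_{ad},\qquad \E\|R\|_\HS\prec n^{-1/24},
\]
where $q$ is affine in each variable and has bounded coefficients.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The diagonal of $C$ contributes $O_\prec(1/n)$ by delocalization. Take $z_1,\dots,z_4$ with imaginary part $1/n$, and with real parts on a grid of mesh $1/n$ closest to the four eigenvalues. By the spectral theorem,
\begin{multline*}
\Bigl(\sum_{i\ne j}c_{ij}u^\alpha_a(i)u^\alpha_b(j)u^\beta_c(i)u^\beta_d(j)\Bigr)^2\\
\le\frac{16}{n^4}\sum_{i\ne j,\,k\ne l}c_{ij}c_{kl}\im G^\alpha_{ik}(z_1)\im G^\alpha_{jl}(z_2)\im G^\beta_{ik}(z_3)\im G^\beta_{jl}(z_4).
\end{multline*}
By Lemma~\ref{parity} and a union bound over the grid, this is $O_\prec(n^{-2})$.

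(ii) Write $\phi=\E\phi+\E[\phi f_\alpha]f_\alpha+\phi^\circ$. The constant contributes $O_\prec(1)$ by (\ref{local}). For $\phi^\circ$, argue as in (i) with two resolvents, using the second case of Lemma~\ref{parity}.

(iii) Let $\Pi^\beta$ be the projection onto the span of the $U^\beta_{dd}$. With overwhelming probability, $\Pi^\beta\preceq\hat\Pi^\beta$, where
\[
\hat\Pi^\beta B=\frac2n\int_{-3}^3\im G^\beta(E+i/n)\,B\,\im G^\beta(E+i/n)\,dE .
\]
The functions $n\hat\Pi^\beta_{ef}$ are tame. For $i\neq j$, put $\tilde G_{ij}=G^\alpha_{ij}+m^2H^\alpha_{ij}$. Since $\partial_{ij}G_{ij}=-G_{ii}G_{jj}-G_{ij}^2$, all derivatives of $\tilde G_{ij}$ that enter $\vartheta$ are $O_\prec(\Psi)$. Lemma~\ref{parity} with $r=2$ gives
\[
\E\,\ip{C\tilde G^*}{\hat\Pi^\beta C\tilde G}\prec n(\Psi^2+n^{-1/4}).
\]
The term $-m^2H^\alpha$ is evaluated by (ii), and the diagonal of $G^\alpha$ by (\ref{local}).

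(iv) Define $K^\circ$ like $K$, but integrate over $[-3,3]$ and delete the diagonal $D$ of $\im G$. Since $0\preceq D\preceq O_\prec(1)$ and $\int\im G\,dE=\pi I$, we have $\|K-K^\circ\|_{\rm op}\prec\eta$.

To evaluate the entries of $K^\circ$, let $w$ be bounded and deterministic, let $\{i,j\}\cap\{k,l\}=\emptyset$, and let $G^\pm$ stand for $G(z)$ or $G(\bar z)$. We claim that
\begin{equation}\label{energy}
\eta\int_{-3}^3w(E)\,G^\pm_{ik}G^\pm_{jl}\,dE=\frac{\mathrm{const}}n\,\delta_{ij}\delta_{kl}+O_\prec(\Psi/n),
\end{equation}
with a bounded deterministic constant. Let $\check G$ be the resolvent with rows $i,j$ removed, and let $h_i$ be the remaining part of row $i$. The Schur complement formula gives $G_{ik}=-m\,h_i^T\check Ge_k+O_\prec(\Psi^2)$. Up to $O_\prec(\Psi/n)$, the left side of (\ref{energy}) is therefore $h_i^TQh_j$, where
\[
Q=\eta\int w\,m^\pm m^\pm(\check G^\pm e_k)(\check G^\pm e_l)^T\,dE .
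\]
The resolvent identity gives $\|Q\|_\HS^2\prec\eta^2\iint(|E-E'|+\eta)^{-2}\prec\eta$. So the form is $\delta_{ij}\Tr Q/n+O_\prec(\sqrt\eta/n)$. Moreover, $\eta(\check G^+\check G^-)_{kl}=\im\check G_{kl}$, and $\eta(\check G^2)_{kl}=\eta m'\delta_{kl}+O_\prec(\Psi)$ by Cauchy's formula. This proves (\ref{energy}).

Now let $e,f$ be disjoint positions, possibly diagonal. The entry $K^\circ_{ef}$ is a sum of integrals with two off-diagonal factors, each joining $e$ to $f$. Differentiate it at most twice in each of several disjoint off-diagonal positions, each equal to or disjoint from $e$ and $f$. Terms with three off-diagonal factors are $O_\prec(\eta\Psi^3)=O_\prec(\Psi/n)$. In the other terms only $e$ and $f$ are differentiated. Each derivative then exchanges the two endpoints of that position in one factor, and creates diagonal entries, which we replace by $m^\pm$.

The two factors have the same indices exactly when each off-diagonal position among $e,f$ has been differentiated once. By (\ref{energy}), we can cancel these cases by subtracting $K_0/n$, where $K_0$ is a bounded deterministic combination of $I\otimes I$, $I\otimes H$, $H\otimes I$ and $H\otimes H$. Put
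\[
\tilde K_{ef}=\I(e\ne f)\,(K^\circ-K_0/n)_{ef}.
\]
Then $\tilde K_{ef}/\eta$ is tame, all the derivatives just considered are $O_\prec(\Psi/n)$, and $\|K-\tilde K-K_0/n\|_{\rm op}\prec\eta$.

The last difference contributes $O_\prec(\sqrt n\,\eta)$ to $\|R\|_\HS$. By (ii), $K_0/n$ contributes $q/n$, with an error $O_\prec(n^{-3/2})$ in each entry. Finally, Lemma~\ref{parity} gives
\begin{align*}
\E\|\Pi^\gamma C'\tilde KC\Pi^\beta\|_\HS^2&\le\E\Tr\bigl(\hat\Pi^\gamma C'\tilde KC\hat\Pi^\beta C\tilde KC'\bigr)+O(n^{-1})\\
&\prec n^4\,\frac{\eta^2}{n^2}\Bigl(\frac{\Psi^2}{(n\eta)^2}+n^{-1/4}\Bigr)=2n^{-1/12}.
\end{align*}
Diagonal positions in this trace are averaged inside $\Phi_{\mathbf e}$. Each gives a factor $n$, as an off-diagonal position does in the lemma, and it meets another position for only a fraction $O(1/n)$ of its values.
\end{proof}

\section{Proof of Proposition~\ref{noise}}\label{apnoise}
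Let $F$ be a measurable function of the standardized spectra with $|F|\le1$. Put $F_s(A)=\E F(A+\sqrt{2s}\,Z)$ and $s_0=n^{-200}$. We show that, for an absolute constant $\delta>0$ and uniformly in $F$,
\begin{equation}\label{goal}
s\,\Bigl|\frac{d}{ds}\E F(X_s)\Bigr|\prec n^{-\delta/2}+\sqrt s\qquad(s_0\le s\le t).
\end{equation}
Integrating gives $\|P_{n,t}-P_{n,s_0}\|\to0$. The last step treats $[0,s_0]$. Integration by parts for functions of Gaussian entries follows \cite{Cha}, and integrating a bound of order $1/s$ along a heat flow follows \cite{LNP}.

\paragraph{Step 1: derivatives of $F_s$.}
Derivatives of $F_s$ are Hermite coefficients of a bounded function, so Bessel's inequality gives $\|D^kF_s\|_\HS=O(s^{-k/2})$. The function $F_s$ is invariant under conjugating any one matrix. Conjugating by a reflection in an eigenvector shows that an entry of $D^kF_s$ vanishes unless each eigenvector occurs in it an even number of times. Only $O(n^k)$ entries remain, so
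\begin{equation}\label{l1}
\|D^kF_s\|_1=O\bigl((n/s)^{k/2}\bigr).
\end{equation}

Fix $\alpha,\beta$, and let $\cH$ be the block of the Hessian that maps $\beta$-directions to $\alpha$-directions. Its nonzero entries are $F_{ad}=\ip{U^\alpha_{aa}}{\cH U^\beta_{dd}}$ and, if $\alpha=\beta$, the numbers $\theta_{ab}=\ip{U_{ab}}{\cH U_{ab}}$ for $a<b$. With $F_a=\ip{U_{aa}}{\nabla F_s}$, rotation invariance gives $\sqrt n(\lambda_a-\lambda_b)\theta_{ab}=F_a-F_b$. Use this identity when $|\lambda_a-\lambda_b|>1/n$, and the Hilbert--Schmidt bound for the other $O_\prec(n)$ pairs. This gives
\begin{equation}\label{theta}
\frac sn\sum_{a<b}|\theta_{ab}|\prec n^{-1/2}+\sqrt s .
\end{equation}

Shift invariance of $F$ gives $\cH I=0$. Scale invariance gives $\ip{A^\beta}{\nabla_\beta F_s}=-2s\Delta_\beta F_s$. Differentiate this identity, and use $\|\nabla\Delta_\beta F_s\|_\HS\le n\|D^3F_s\|_\HS$. We obtain
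\begin{equation}\label{inv}
\sum_dF_{ad}=0,\qquad \sum_a\Bigl(\sum_dF_{ad}\lambda^\be_d\Bigr)^2=O(n/s).
\end{equation}

\paragraph{Step 2: integration by parts.}
Take $A=A_s$, and let $f$ denote its entry functions. Put $S=\frac12\Sigma_s^{-1}A$. Let $\zeta_\alpha$ be the moderate solution of $x\zeta_\alpha-\zeta_\alpha'=(\Sigma_s^{-1}f)_\alpha$. Then $\E\zeta_\alpha f_\gamma'=\delta_{\alpha\gamma}$. Let $C^{\alpha\gamma}$ be the multiplier with $c=\zeta_\alpha f'_\gamma-\delta_{\alpha\gamma}$ and $c_0=-\delta_{\alpha\gamma}$.

Let $\mathcal U$ be a symmetric matrix that depends on $A$, and perhaps also explicitly on $\xi$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\ip{S^\alpha}{\mathcal U}=\E\Bigl[\dv_\alpha\mathcal U+\sum_\gamma\Tr(C^{\alpha\gamma}D_\gamma\mathcal U)+\sum_{i<j}\zeta_\alpha(\xi_{ij})\frac{\partial\,\mathcal U_{ij}}{\partial\xi_{ij}}\Bigr].
\end{equation}
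Here $D_\gamma$ is the derivative in $A^\gamma$, $\dv_\alpha=\Tr D_\alpha$, and the last derivative is the explicit one. We call the last two sums the \emph{multiplier term} and the \emph{explicit term}. By Lemma~\ref{mult}(i) and (ii),
\begin{equation}\label{two}
\Tr(C^{\alpha\gamma}B)\prec\|B\|_1/n\ \text{ for any operator }B,\qquad S^\alpha_{ab}=\tfrac12\sqrt n\,\lambda_a\delta_{ab}+O_\prec(1).
\end{equation}

From (\ref{flow}), $dA_s/ds=(A/2-S)/(1+s)$. Scale invariance, and (\ref{ibp}) with $\mathcal U=\nabla_\alpha F_s$, now give
\[
(1+s)\frac d{ds}\E F(X_s)=\E\bigl[\Delta F_s-\ip S{\nabla F_s}\bigr]=-\sum_{\alpha,\beta}\E\Tr(C^{\alpha\beta}\cH^{\alpha\beta}).
\]
Fix $\alpha,\beta$, and write $C=C^{\alpha\beta}$ and $C_{ad}=\ip{U^\alpha_{aa}}{CU^\beta_{dd}}$. By (\ref{theta}), it remains to prove the bound (\ref{goal}) for $s\,|\E\sum_{a,d}F_{ad}C_{ad}|$.

For a smooth kernel $k$, let $k[B]$ be the matrix with entries $k(\lambda_a,\lambda_b)B_{ab}$ in the eigenbasis of $H^\alpha$. Its derivative in $A^\alpha$, in the direction $V$, has entries
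\begin{equation}\label{dk}
n^{-1/2}\sum_c\bigl(k^{(1)}_{acb}V_{ac}B_{cb}+k^{(2)}_{acb}B_{ac}V_{cb}\bigr).
\end{equation}
Here $k^{(1)}_{acb}=\{k(\lambda_a,\lambda_b)-k(\lambda_c,\lambda_b)\}/(\lambda_a-\lambda_c)$, and $k^{(2)}$ is the analogous difference in the second variable. The two parts obey symmetric bounds. Put $g_{ab}=(|\lambda_a-\lambda_b|+\eta)^{-1}$, so that $\sum_ag_{ab}\prec n$.

\paragraph{Step 3: $s\ge n^{-19/10}$.}
We rotate neighboring eigenvectors, in order to replace $C_{ad}$ by its local average in $a$. Let $\ell=n^{1/30}$ and $\eta=\ell/n$. Choose a smooth $\chi\ge0$ supported in $|\lambda|\le2-n^{-\delta}$, with $|\chi|+|\chi'|=O(n^{2\delta})$. Require $\pi\rho\chi^2\le1$, with equality for $|\lambda|\le2-2n^{-\delta}$. The symbol $\prec'$ allows an extra factor $n^{O(\delta)}$. Define
\[
\omega(\lambda,\mu)=\frac{\chi(\lambda)\chi(\mu)}{n}\,\frac{\eta}{(\lambda-\mu)^2+\eta^2},\qquad k(\lambda,\mu)=\sqrt n\,(\lambda-\mu)\,\omega(\lambda,\mu).
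\]
By (\ref{local}),
\begin{gather*}
\sum_b\omega_{ab}=(\pi\rho\chi^2)(\lambda_a)+O_{\prec'}(\ell^{-1/2}),\\
\sum_b|k_{ab}|\prec'\frac\ell{\sqrt n},\qquad n^{-1/2}k^{(1)}_{acb}\prec'\frac\eta n\,g_{ab}g_{cb}.
\end{gather*}
We apply (\ref{ibp}) to
\[
\mathcal U=k[N]=\bigl[A^\alpha,\omega[N]\bigr],\qquad N=\sum_e[\cH E_e,CE_e].
\]
The sum defining $N$ is the same in any orthonormal basis. Using the eigenbasis of $H^\beta$, Lemma~\ref{mult}(i) gives $N_{ab}\prec\nu_a+\nu_b$ with $\sum_a\nu_a=O(\|\cH\|_1/n)=O(1/s)$. Hence $\|\mathcal U\|_1\prec'\ell n^{-1/2}/s$. The terms of (\ref{ibp}) other than the divergence are bounded as follows.
\begin{itemize}
\item Since $\mathcal U_{aa}=0$, (\ref{two}) gives $\ip{S^\alpha}{\mathcal U}\prec'\ell n^{-1/2}/s$.
\item In the multiplier term, the derivative of $\cH$ gives
\[
O_{\prec'}\bigl(n^{-1}\cdot\ell n^{-1/2}\cdot\|D^3F_s\|_1/n\bigr)=O_{\prec'}(\ell n^{-1}s^{-3/2}).
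\]
\item In the same term, the derivative of the kernel gives
\[
O_{\prec'}\Bigl(\eta n^{-2}\sum_{a,b,c}g_{ab}g_{cb}(\nu_b+\nu_c)\Bigr)=O_{\prec'}\bigl(\ell/(ns)\bigr).
\]
\item The explicit term has $O(n^2)$ summands $O_\prec(1)\ip{E_e}{k[[\cH E_e,E_e]]}$. The entries of $E_e$ in any of the eigenbases are $O_\prec(1/n)$. The total is $O_{\prec'}(n^2\cdot n^{-3}\ell n^{-1/2}\|\cH\|_1)=O_{\prec'}(\ell n^{-1/2}/s)$.
\end{itemize}
Thus $s\,|\E\dv_\alpha\mathcal U|\prec'n^{-1/60}$.

To compute the divergence at a point, freeze $J_{ab}=u_au_b^T-u_bu_a^T$ there. The fields $[A^\alpha,J_{ab}]$ are divergence free. So $\dv_\alpha\mathcal U$ is the sum over $a<b$ of the derivative of $u_a^T\omega[N]u_b$ along $[A^\alpha,J_{ab}]$. This field rotates the eigenvectors by $\dot u_a=u_b$ and $\dot u_b=-u_a$. As $\omega[N]$ is antisymmetric, we may evaluate its $(a,b)$ entry in the rotating basis. In that basis $\omega_{ab}$ and the entries of $\cH$ are constant, and
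\[
N_{ab}=\sum_d(F_{ad}-F_{bd})\,u_a^T(CU^\beta_{dd})u_b+(\text{terms in }\theta).
\]
Differentiating $u_a$ and $u_b$ contributes $-\mathcal D$ to the divergence, where
\[
\mathcal D=\sum_{a<b}\omega_{ab}\sum_d(F_{ad}-F_{bd})(C_{ad}-C_{bd})=\sum_{a,d}F_{ad}\sum_b\omega_{ab}(C_{ad}-C_{bd}).
\]
If $\alpha=\beta$, there are two more contributions. Differentiating $U_{dd}$ for $d\in\{a,b\}$ gives $O_\prec(n^{-1}\sum\omega_{ab}(|F_{aa}|+|F_{ab}|))=O_\prec(n^{-1/2}/s)$. Each term in $\theta$ is some $\theta_{cd}$, with $\{c,d\}\cap\{a,b\}\ne\emptyset$, times an entry of $C$. Their derivatives total $O_\prec(n^{-1}\sum|\theta_{cd}|)$. Therefore $s|\E\mathcal D|\prec n^{-1/60+O(\delta)}+\sqrt s$.

Finally,
\[
\sum_{a,d}F_{ad}C_{ad}=\mathcal D+\sum_{a,d}F_{ad}C_{ad}\Bigl(1-\sum_b\omega_{ab}\Bigr)+\sum_{a,d}F_{ad}\sum_b\omega_{ab}C_{bd}.
\]
Only $O(n^{1-3\delta/2})$ eigenvalues have $|\lambda_a|>2-2n^{-\delta}$. By Cauchy--Schwarz, the second term is $O_\prec(n^{-3\delta/4}/s)$ for small $\delta$. In the third,
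\[
\sum_b\omega_{ab}C_{bd}=\frac{\chi(\lambda_a)^2}n\im\ip{G^\alpha(\lambda_a+i\eta)}{CU^\beta_{dd}}+O_{\prec'}(\eta/n).
\]
Insert Lemma~\ref{mult}(iii). Since $\chi^2|\im m^2|=O(1)$, the two main terms contribute $O(s^{-1/2})$ by (\ref{inv}). The function $r_d$ is analytic, so $|r_d(\lambda_a+i\eta)|^2$ is at most its mean over a disc of radius $\eta/2$. Each point lies in $O_\prec(\ell)$ of these discs. Hence $\E\sum_{a,d}|r_d(\lambda_a+i\eta)|^2\prec n^2/\ell$, and the remainders contribute $O_{\prec'}(\ell^{-1/2}/s)$. For small $\delta$, this proves (\ref{goal}) in the present range.

\paragraph{Step 4: $s_0\le s\le n^{-19/10}$.}
Now we move eigenvalues. Let $\ell=n^{1/12}$ and $\eta=\ell/n$. The operator $K$ of Lemma~\ref{mult}(iv) has kernel
\[
K_{ab}=\frac{4\eta^2}{(\lambda_a-\lambda_b)^2+4\eta^2},\qquad \sum_bK_{ab}\prec\ell,\qquad K^{(1)}_{acb}=O(\eta\,g_{ab}g_{cb}).
\]
We apply (\ref{ibp}) to $\mathcal U=KB$ with $B=C\nabla_\beta F_s$. By (\ref{l1}), $B_{ab}\prec(ns)^{-1/2}$. Taking the trace in (\ref{dk}) gives
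\[
\dv_\alpha\mathcal U=\Tr(KC\cH^T)+\sum_aB_{aa}\sum_b\frac{1-K_{ab}}{\sqrt n(\lambda_a-\lambda_b)} .
\]
The first term is $\sum F_{ad}C_{ad}$, up to an error controlled by (\ref{theta}). The inner sum in the second term equals
\[
-n^{-1/2}\operatorname{Re}\Tr G(\lambda_a+2i\eta)=\tfrac12\sqrt n\,\lambda_a+O_\prec(\sqrt n/\ell).
\]
By (\ref{two}), the second term therefore differs from $\ip{S^\alpha}{\mathcal U}$ by $O_\prec((n/\ell+\ell\sqrt n)/\sqrt s)=O_\prec(n^{-1/30}/s)$.

The explicit term is $O_\prec(\sum_eK_{ee}|\ip{E_e}{\nabla_\beta F_s}|)=O_\prec(\ell/\sqrt s)$, because $K_{ee}\prec\eta$. In the multiplier term, the derivative of the kernel gives $O_\prec(n^{-3/2}\eta\sum g_{ab}g_{cb}|B_{cb}|)=O_\prec(\ell/\sqrt s)$.

What remains is $\sum_\gamma\Tr(C^{\alpha\gamma}KC\cH^{\beta\gamma})$. All entries of $C^{\alpha\gamma}KC$ are $O_\prec(\ell/n)$. By (\ref{theta}), the terms in $\theta$ are thus $O_\prec(\ell n^{-1/2}/s)$. For the other terms we use Lemma~\ref{mult}(iv). Its main part contributes $O_\prec(s^{-1/2})$ by (\ref{inv}), and its remainder contributes $O_\prec(n^{-1/24}/s)$ in expectation. This completes the proof of (\ref{goal}).

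\paragraph{Step 5: from $s_0$ to $0$.}
We need two facts about $X$, each holding with probability $1-o(1)$.

First, all eigenvalue gaps of each $X^\alpha$ exceed $n^{-4}$. By \cite[Theorem~2]{APSSS}, a deterministic symmetric matrix plus a GOE matrix has two eigenvalues in an interval $J$ with probability $O(n^2|J|^2)$, uniformly in the deterministic matrix. By rescaling and a union bound, the gaps of $X_t^\alpha$ exceed $n^{-3}$ with probability $1-o(1)$. The corresponding bound on standardized gaps passes to $X_{s_0}$, since $\|P_{n,t}-P_{n,s_0}\|\to0$. It then passes to $X$, since $\|X_{s_0}-X\|_\HS\prec n^{-99}$.

Second, let $x^\alpha$ be the spectrum of $X^\alpha$, and let $\mathsf P$ project the $\alpha$th copy of $\R^n$ orthogonally to $\mathbf 1$ and $x^\alpha$. We claim that $\mathcal L=\mathsf P\,\partial x/\partial\xi$ has a right inverse $\mathcal L^+$ on the range of $\mathsf P$, of norm $O_\prec(1)$. Given $v$ in this range, move $\xi$ in the direction
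\[
\dot\xi_{ij}=\sum_{\alpha,a}\zeta_\alpha(\xi_{ij})\,v_a^\alpha\,u_a^\alpha(i)u_a^\alpha(j).
\]
Then $\dot x^\beta_d=v_d^\beta+\sum_{\alpha,a}v_a^\alpha C^{\alpha\beta}_{ad}$. Since $\Pi^\alpha\preceq K$, Lemma~\ref{mult}(iv) with $C'=C=C^{\alpha\beta}$ and $\gamma=\beta$ gives
\[
\bigl\|(C^{\alpha\beta}_{ad})_{a,d}\,\mathsf P\bigr\|_{\rm op}^2\le\|R\|_\HS\to0
\]
in probability. Hence $v\mapsto\mathsf P\dot x$ is close to the identity, which proves the claim.

Put $\sigma=n^{-50}$, and replace $\xi$ by $\xi+\sigma z$ with an independent standard Gaussian vector $z$. This changes the law of $\xi$ by $O(n\sigma^2)$ in total variation. Condition on $Z$, with $\|Z^\alpha\|_\HS\le n$, and on a value of $\xi$ for which both facts hold and $\max|\xi_{ij}|\le3\sqrt{\log n}$.

Near $x$, standardized spectra are described by the coordinates $\tilde x^\alpha\mapsto|x^\alpha|^2\,\mathsf P\tilde x^\alpha/(\tilde x^\alpha\cdot x^\alpha)$. For $s\in\{0,s_0\}$, the coordinates of $X_s$ are $\sigma(\mathcal Lz+\mathcal R_s(z))$. Second derivatives of the eigenvalues are $O(n^4)$, so $\mathcal R_s$ and its derivative have norm at most $n^{-30}$ on the ball $|z|\le n$. This ball has probability $1-o(1)$. On it, the map $z\mapsto z+\mathcal L^+\mathcal R_s(z)$ is injective, has Jacobian $1+o(1)$, and changes the Gaussian density by a factor $1+o(1)$. So both conditional laws are within $o(1)$ of the law of $\sigma\mathcal Lz$. Hence $\|P_{n,s_0}-P_n\|\to0$. \qed

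\section{Proof of Proposition~\ref{ward}}\label{apward}
Let $F$ be a function of the spectrum with $|F|\le1$. Write $X=\diag(a)+\tau z$, with $\tau=\sqrt{t/n}$ and $z=\sqrt2\,Z$. By continuity, we may assume that $a$ and $b$ are strictly ordered. Put
\[
\varphi_i=\partial_{a_i}\E F(X)=\frac{\E[Fz_{ii}]}{2\tau}.
\]
We show that $\varphi_i$ is close to a smooth function of $a_i$.

Let $\mathcal J$ be the derivative along $[e_je_k^T-e_ke_j^T,X]$. This rotation preserves $F$ and Lebesgue measure, and the derivative of the log-density of $X$ along it is $(a_j-a_k)X_{jk}/\tau^2$. We obtain the Schwinger--Dyson identity
\[
\E[F\,\mathcal Jq]=-\tau^{-2}(a_j-a_k)\,\E[F\,q\,X_{jk}]
\]
for polynomials $q$. Taking $q=X_{jk}$ gives the divided difference $\varphi[j,k]=\E[F(z_{jk}^2-1)]/(2\tau^2)$.

Next take a path $q=X_{ji_1}X_{i_1i_2}\cdots X_{i_lk}$ with distinct indices. Then $\mathcal Jq$ is the cycle through $k,i_1,\dots,i_l$ minus the cycle through $j,i_1,\dots,i_l$. By induction, for $r\ge2$,
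\[
\varphi[i_0,\dots,i_r]=\frac{\E[F\,z_{i_0i_1}z_{i_1i_2}\cdots z_{i_ri_0}]}{2\tau^{r+1}} .
\]
Cycles on different vertex sets are orthonormal. By Bessel's inequality,
\begin{equation}\label{bessel}
\sum_i\varphi_i^2\le n/t,\qquad \sum_{i_0<\dots<i_r}\varphi[i_0,\dots,i_r]^2\le(n/t)^{r+1}.
\end{equation}

Let $h=L^{-1/2}$ and $M=t^{-(r+1)/2}$. Implied constants may depend on $r$ and on orders of derivatives. Cover $J=[-2-n^{-3/5},2+n^{-3/5}]$ by overlapping subintervals $I$ of length $h$. Take a subordinate partition of unity $\chi_I$ on $J$ with $\chi_I^{(j)}=O(h^{-j})$. By regularity, every subinterval of $J$ of length $h/(2r)$ contains at least a constant times $nh^{3/2}$ of the points $a_i$.

Interpolate $\varphi$ at a uniformly chosen set of $r$ points of $I$. By Newton's remainder formula and (\ref{bessel}), some choice gives a polynomial $q_I$ of degree less than $r$ with
\[
\sum_{a_i\in I}(\varphi_i-q_I(a_i))^2=O\Bigl(\frac{h^{2r}(n/t)^{r+1}}{(nh^{3/2})^r}\Bigr)=O(M^2nh^{r/2}).
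\]
Fix $r=r(c_*)$ so that this is $O(M^2n^{-4})$. Then $\sum_{a_i\in I}q_I(a_i)^2=O(M^2n)$. Each of $r$ separated subintervals of $I$ therefore contains a point where $q_I=O(Mh^{-3/4})$. Lagrange interpolation gives $q_I^{(j)}=O(Mh^{-j-1})$ on $I$. So $\psi=\sum_I\chi_Iq_I$ satisfies
\[
\varphi_i-\psi(a_i)=O(Mn^{-2}),\qquad \psi^{(j)}=O(Mh^{-j-1}).
\]

The regular vectors form a convex set. Apply this construction at the point of the segment $[a,b]$ given by the mean value theorem. Let $\Phi$ be the primitive of $\psi$ that vanishes at $0$. Since $|a-b|^2\le4n^{-1/5}$,
\[
\int F\,d(\nu_b-\nu_a)=\sum_i\bigl(\Phi(b_i)-\Phi(a_i)\bigr)+O(MLn^{-1/5}).
\]
By Jackson's theorem, some polynomial of degree at most $L$ approximates $\Phi$ on $J$ within $O(M(hL)^{-j})$. This is $O(Mn^{-2})$ for a large fixed $j$. The polynomial is $O(M/h)$ on $[-2,2]$, and hence so is each of its Chebyshev coefficients. The right side is therefore $O(ML^{1/2}\cdot L\cdot L^{-3}+MLn^{-1/5})=O(M/L)$. \qed

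\section{Proof of Proposition~\ref{clt}}\label{apclt}
We combine the loop equation \cite{Joh} with Stein's method, as in \cite{LLW}. The polynomials $V_k=T_k'/k$, $k\ge1$, are orthonormal for $\rho$. Put $\hat v_k=\int vV_k\rho$. For $v(x)=(x-z)^{-1}$, we have $\hat v_k=-(-m)^k$.

Multiply $T_k$ and $V_k$, $k\le L$, by a smooth cutoff that equals $1$ for $|x|\le2+L^{-2}$ and $0$ for $|x|\ge2+2L^{-2}$. By (\ref{local}), this changes no trace, with overwhelming probability. Each derivative of fixed order is now $L^{O(1)}$.

Write $\approx$ for equality up to an error of mean absolute value $L^{O(1)}n^{-1/9}$, and let $\partial_{ij}=\partial/\partial H^\alpha_{ij}$. For functions $v,w$ with such support and derivative bounds, and for moderate centered $c$, we claim that
\begin{align}
\frac1n\sum_{i\ne j}c_{ij}\,\partial_{ij}v(H^\alpha)_{ij}&\approx\frac{\hat v_2}n\sum_{i\ne j}c_{ij}+3\hat v_4\,\E[cf_\alpha^2],\label{c1}\\
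\frac1n\sum_{i\ne j}c_{ij}\,v(H^\alpha)_{ij}w(H^\beta)_{ij}&\approx\hat v_2\hat w_2\,\E[cf_\alpha f_\beta],\label{c2}\\
\frac1n\sum_{i\ne j}v(H^\alpha)_{ij}w(H^\beta)_{ij}&\approx\sum_{k\ge2}\Sigma_{\alpha\beta}^{k-1}\hat v_k\hat w_k.\label{c3}
\end{align}
By the Helffer--Sj\"ostrand formula with an almost analytic extension of high fixed order, it suffices to treat resolvents with $|\eta|\ge n^{-1/2}$, and we may lose a fixed power of $\eta$.

For (\ref{c1}), put $\Phi_{ij}=G_{ii}G_{jj}+G_{ij}^2-m^2-3m^4H_{ij}^2$. Since $\partial_{ij}^2(G_{ii}G_{jj}+G_{ij}^2)=6m^4+O_\prec(\Psi)$, all derivatives of $\Phi_{ij}$ that enter $\vartheta$ are $O_\prec(\Psi)$. Apply Lemma~\ref{parity} to $\E|\sum c_{ij}\Phi_{ij}|^2$. Relation (\ref{c2}) follows from Lemma~\ref{mult}(iii).

Relation (\ref{c3}) follows from (\ref{local}) if $\alpha=\beta$. Otherwise, let $G=G^\alpha(z)$ and $\mathsf G=G^\beta(z')$. Let $h,\mathsf h$ be the $i$th rows of $H^\alpha,H^\beta$. The Schur complement formula gives
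\[
(G\mathsf G)_{ii}=G_{ii}\mathsf G_{ii}\bigl(1+h^TG^{(i)}\mathsf G^{(i)}\mathsf h\bigr).
\]
The bilinear form has conditional mean $\Sigma_{\alpha\beta}\Tr(G^{(i)}\mathsf G^{(i)})/n$ and variance $O(|\eta\eta'|^{-2}/n)$. Averaging over $i$ and using $|\Sigma_{\alpha\beta}|<1$, we find that $\Tr(G\mathsf G)/n$ equals
\[
\frac{m(z)m(z')}{1-\Sigma_{\alpha\beta}\,m(z)m(z')}
\]
up to a permitted error. Subtracting the terms $i=j$ proves (\ref{c3}).

Now take $v=V_k$ with $k\ge3$, so that $\hat v_2=0$. We have
\[
\sum_{i\neq j}\partial_{ij}v(H)_{ij}=\sum_{a,b}v[\lambda_a,\lambda_b]+\Tr v'(H)-2\sum_i\partial_{ii}v(H)_{ii},
\]
and $\partial_{ii}v(H)_{ii}\approx\hat v_2=0$. Linearize the double sum around $\rho$ by (\ref{local}), and use the identities
\[
\int V_k[x,y]\rho(y)\,dy=V_{k-1}(x),\qquad xV_k-2V_{k-1}=T_k,\qquad\int V_k'\rho=\I(k\text{ even}).
\]
This gives
\begin{equation}\label{c4}
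\Tr H^\alpha V_k(H^\alpha)-\frac1n\sum_{i\ne j}\partial_{ij}V_k(H^\alpha)_{ij}\approx Y_k^\alpha .
\end{equation}

Let $\bar\zeta_\alpha$ be the moderate solution of $x\bar\zeta_\alpha-\bar\zeta'_\alpha=f_\alpha$. For a function $\Theta$ of the matrices,
\[
\E[H^\alpha_{ij}\Theta]=\frac1n\sum_\beta\E\Bigl[(\bar\zeta_\alpha f_\beta')(\xi_{ij})\,\frac{\partial\Theta}{\partial H_{ij}^\beta}\Bigr].
\]
Moreover, $\E\bar\zeta_\alpha f'_\beta=\Sigma_{\alpha\beta}$ and $3\E[(\bar\zeta_\alpha f_\alpha'-1)f_\alpha^2]=\kappa_\alpha$. Take $\Theta=V_k(H^\alpha)_{ij}\,\phi(Y_2,\dots,Y_L)$, where $\phi$ and its gradient are $L^{O(1)}$. Sum over $i\ne j$, and use $\partial Y_l^\beta/\partial H^\beta_{ij}=2lV_l(H^\beta)_{ij}$ together with (\ref{c1})--(\ref{c4}). For $3\le k\le L$, we obtain
\begin{equation}\label{stein}
\E\bigl[(Y_k^\alpha-\mu_k^\alpha)\,\phi\bigr]\approx2k\sum_\beta\Sigma_{\alpha\beta}^k\,\E\frac{\partial\phi}{\partial Y_k^\beta}.
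\end{equation}
For independent GOE matrices the same calculation applies, with no terms in $c$ and no diagonal corrections.

Let $y\sim\Gamma$ be independent of the matrices. Interpolate by $\mu_k+(Y_k-\mu_k)\cos\theta+(y_k-\mu_k)\sin\theta$ for $k\ge3$, keeping $Y_2$ fixed. Differentiate in $\theta$, and apply (\ref{stein}) and Gaussian integration by parts in $y$. The main terms cancel. Hence
\[
\E\phi(Y_2,Y_3,\dots,Y_L)\approx\E\phi(Y_2,y_3,\dots,y_L)
\]
whenever $\phi$ has two derivatives of size $L^{O(1)}$.

For any Borel set, mollification gives such a $\phi$ with values in $[0,1]$ that equals $1$ on the set and $0$ outside its $L^{-4}$-neighborhood in the maximum norm. If $c_*$ is small, the error is $o(1)$ uniformly in the set. Strassen's theorem \cite{Str} then gives the coupling. \qed

\section{Proof of Theorem~\ref{main} and its corollaries}\label{apmain}
Fix a small $c_*$ and put $L=\lfloor n^{c_*}\rfloor$. Then choose $t=n^{-c}$ with $c$ so small that the bound in Proposition~\ref{ward} tends to zero. Let $\hat\nu_a$ be the image of $\nu_a$ under standardization.

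We have $\int T_k'\rho=\int xT_k'\rho=0$ for $k\ge3$. So an affine map within $n^{-9/10}$ of the identity changes $Y_3,\dots,Y_L$ of a regular vector by at most $L^{O(1)}n^{-1/2}\le L^{-4}$. By (\ref{local}), all standardizations and rescalings below are of this kind, with high probability.

Consider the compact set of standardized ordered vectors within $n^{-3/5}/2$ of $\bar\lambda$ in the maximum norm. For a real sequence $y$, choose measurably an element $b(y)$ of this set that minimizes $\max_{3\le k\le L}|Y_k(b)-y_k|$.

Apply Proposition~\ref{clt} to $A_t$, and let $\Gamma_t$ be its Gaussian law. The parameters of $\Gamma_t$ tend to $\Sigma$ and $\kappa$. Its coordinatewise Hellinger distances to $\Gamma$ are bounded by a geometric sequence, so $\|\Gamma_t-\Gamma\|\to0$. Define $R^\alpha\ge0$ by $Y_2^{*\alpha}=n(R^\alpha)^2-2n-1$. Then $R^\alpha=1+O_\prec(1/n)$, and $R$ is independent of $y\sim\Gamma_t$.

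The standardized spectrum of $A_t^\alpha$ is a competitor in the definition of $b(y^\alpha)$. Hence, with probability $1-o(1)$, Proposition~\ref{ward} applies to $R^\alpha b(y^\alpha)$ and the spectrum of $A_t^\alpha/\sqrt n$; both have $Y_1=0$. Given $A_t$, the matrices $X_t^\alpha$ are independent. Together with Proposition~\ref{noise}, this gives
\begin{equation}\label{kernel}
\Bigl\|P_n-\int\mathcal K_n(y)\,d\Gamma(y)\Bigr\|\to0,\qquad \mathcal K_n(y)=\E_R\bigotimes_\alpha\hat\nu_{R^\alpha b(y^\alpha)} .
\end{equation}

Next take independent GOE matrices $B^\alpha$, coupled to $y^0\sim\Gamma_0$ by Proposition~\ref{clt}, independently of $R$. Let $\hat B^\alpha$ be $B^\alpha$ shifted and scaled to have a standardized spectrum. Let $\lambda'$ be the tuple of standardized spectra of
\[
R^\alpha\hat B^\alpha+\sqrt{2t/n}\,Z^\alpha .
\]
It has three properties.
\begin{itemize}
\item Its law is exactly $Q_n$. Indeed, given $R$, the traceless parts of these matrices are independent and spherically symmetric.
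\item By Proposition~\ref{ward}, its conditional law given $y^0$ is within $o(1)$ of $\mathcal K_n(y^0)$ in mean total variation.
\item For fixed $k\ge3$, $Y_k(\lambda')-y_k^0\to0$ in probability. Replacing $R\hat B$ by $B$ amounts to an affine map and a change of the noise amplitude by a factor $1+O_\prec(1/n)$. This changes $Y_k$ by $O_\prec(\sqrt t)+o(1)$. The matrix $(B+\sqrt{2t/n}\,Z)/\sqrt{1+t}$ is a GOE matrix whose correlation with $B$ tends to one. Since $Y_k$ is a Gaussian polynomial of fixed degree and bounded variance, its values at these two matrices differ by $o(1)$ in $L^2$.
\end{itemize}
It follows that, for a bounded continuous function $\phi$ of finitely many coordinates,
\[
\Bigl\|\int\mathcal K_n(y)\phi(y)\,d\Gamma_0(y)-\phi(Y)Q_n\Bigr\|\to0 .
\]
With (\ref{kernel}), this gives
\begin{equation}\label{final}
\limsup_n\|P_n-\phi(Y)Q_n\|\le\|\Gamma-\phi\,\Gamma_0\| .
\end{equation}
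Taking $\phi=\min\{\Lambda_{L'},L'\}$ and letting $L'\to\infty$ proves Theorem~\ref{main}. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
Under $Q_n$, any finite set of the $Y_k$, $k\ge3$, converges in law to the corresponding marginal of $\Gamma_0$. Since $\phi$ in (\ref{final}) is bounded, $P_n$ is contiguous to $Q_n$. For the converse, take $\phi\ge0$. Any event $\mathcal E$ satisfies
\[
Q_n(\mathcal E)\le Q_n(\phi\le\varepsilon)+\varepsilon^{-1}\bigl(P_n(\mathcal E)+\|P_n-\phi Q_n\|\bigr).
\]
Let $n\to\infty$, then $\phi\to d\Gamma/d\Gamma_0>0$, and then $\varepsilon\to0$. This proves (i).

For two such functions, $\|\phi Q_n-\phi'Q_n\|\to\int|\phi-\phi'|\,d\Gamma_0$, so (\ref{final}) gives (ii). For (iii), take $\phi'$ to be the product of approximations for the $p$ marginals, each obtained from (\ref{final}) with $p=1$. \qed

\paragraph{Proof of Corollary~\ref{edge}.}
For GOE matrices and fixed $L$, let $\phi$ in (\ref{stein}) also depend smoothly on the pairs $\epsilon^\alpha$. The additional terms are $O(n^{-1}\cdot n^{2/3})$, since the derivative of an eigenvalue in the direction $V_k(H)/n$ is $O(1/n)$. The interpolation argument then shows that, under $Q_n$, these pairs are asymptotically independent of $(Y_3,\dots,Y_L)$. They are tight by \cite{TW}, and standardization changes them by $O_\prec(n^{-1/3})$. The first claim now follows from (\ref{final}).

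Empirical centering adds $\theta(vv^T-I/n)$ to $H^\alpha$, where $v=\mathbf 1/\sqrt n$ and $\theta\prec n^{-1/2}$. Along the path $H^\alpha+\theta'vv^T$, $|\theta'|\le|\theta|$, the quadratic form of the resolvent at $v$ is $v^TGv/(1+\theta'v^TGv)\prec1$ for $\eta\ge1/n$. So every eigenvector along the path has squared overlap $O_\prec(1/n)$ with $v$. Each eigenvalue therefore moves by $O_\prec(n^{-3/2})$, which is negligible. \qed

\begin{thebibliography}{99}
\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.
\bibitem{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger. Universality for general Wigner-type matrices. arXiv:1506.05098.
\bibitem{BY} Z. D. Bai and J. Yao. On the convergence of the spectral empirical process of Wigner matrices. \emph{Bernoulli}, 2005.
\bibitem{BCEHK} Z. Bao, G. Cipolloni, L. Erd\H os, J. Henheik and O. Kolupaiev. Decorrelation transition in the Wigner minor process. Preprint, 2025.
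\bibitem{BK} F. Benaych-Georges and A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.
\bibitem{BS} P. J. Bickel and P. Sarkar. Hypothesis testing for automated community detection in networks. \emph{J. R. Stat. Soc. B}, 2016.
\bibitem{Bor} A. Borodin. CLT for spectra of submatrices of Wigner random matrices II: Stochastic evolution. \emph{MSRI Publications} 65, 2014.
\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
\bibitem{ChL} X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
\bibitem{CL} H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model. arXiv:1809.10827.
\bibitem{CESe} G. Cipolloni, L. Erd\H os and D. Schr\"oder. Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.}, 2021.
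\bibitem{CESq} G. Cipolloni, L. Erd\H os and D. Schr\"oder. Quenched universality for deformed Wigner matrices. \emph{Probab. Theory Related Fields}, 2023.
\bibitem{EPRSY} L. Erd\H os, S. P\'ech\'e, J. Ram\'irez, B. Schlein and H.-T. Yau. Bulk universality for Wigner matrices. \emph{Comm. Pure Appl. Math.}, 2010.
\bibitem{Joh} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 1998.
\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb. Quantitative normal approximation of linear statistics of $\beta$-ensembles. \emph{Ann. Probab.}, 2019.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 2015.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.}, 2018.
\bibitem{SX} K. Schnelli and Y. Xu. Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices. \emph{Comm. Math. Phys.}, 2022.
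\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 1965.
\bibitem{TV} T. Tao and V. Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.}, 2011.
\bibitem{Tok} T. Tokuda. Statistical test for detecting community structure in real-valued edge-weighted graphs. arXiv:1610.03945.
\bibitem{TW} C. A. Tracy and H. Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.}, 1996.
\end{thebibliography}
\end{document}
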